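# Reconciling "priors" & "priors" beyond Gaussian noise: at what price?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gribonval and Machart showed that, in linear inverse problems with Gaussian noise, the conditional mean solves a penalized least squares problem. We determine how much of this survives under other noise. We consider conditionally independent observations with a positive continuous likelihood and finite Kullback–Leibler divergences, a continuous data-fit term summed over the observations, and an arbitrary penalty. We compare the mean squared error of the best penalized estimator with that of the conditional mean. In the worst case over dimensions, priors and design matrices, their ratio takes only three values. It is 1 for the negative log-likelihood of a canonical exponential family, exactly 2 for that of any other model, and infinite for any data-fit term not equivalent to the negative log-likelihood. For additive non-Gaussian noise, the lower bound 2 persists when a convex loss on the residuals is tuned to the prior. It already holds in plain denoising, under a tail condition that covers log-concave, Student and finite Gaussian mixture noise.

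## 1 Introduction

We wish to recover a signal $Z\in\mathbb R^D$ with prior $P$ from observations $Y_1,\dots,Y_n$. Given $Z$, these are independent, and $Y_i$ has density $W(\cdot\,|\,(AZ)_i)$ for a known matrix $A\in\mathbb R^{n\times D}$. Additive noise with density $f$ corresponds to $W(y|u)=f(y-u)$.

The following assumptions hold throughout.

- The observations lie in $\mathcal Y$, which is $\mathbb R$ with Lebesgue measure or a countable set with counting measure.
- The parameter $u$ lies in an open interval $I\ni0$, with $I=\mathbb R$ for additive noise.
- $W$ is positive and continuous on $\mathcal Y\times I$ and is not constant in $u$. Moreover, $\mathrm{KL}(W(\cdot|u)\,\|\,W(\cdot|0))<\infty$ for every $u$.
- $P$ has a finite second moment, and $AZ\in I^n$ almost surely.

For vectors we write $W(y|u)=\prod_iW(y_i|u_i)$.

### 1.1 Two estimators and one ratio

The risk $R(\psi)=\mathbb E\|\psi(Y)-Z\|^2$ is minimized by the conditional mean, and we denote its minimum by $\mathrm{mmse}$. Regularization starts instead from a continuous *data-fit term* $d:\mathcal Y\times I\to\mathbb R$. A measurable estimator $\psi$ is *$d$-regularized* if, for some penalty $\phi:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ and almost every $y$,

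$$\psi(y)=\operatorname*{argmin}_{z:\,Az\in I^n}\ \sum_i d(y_i,(Az)_i)+\phi(z),\tag{1}$$

with a finite minimum and a unique minimizer. The penalty may depend on $A$ and $P$, and needs no convexity or regularity. The *price of regularization* is

$$\Gamma(W,d)=\sup_{A,P}\ \inf_{\psi\ d\text{-regularized}}\ \frac{R(\psi)}{\mathrm{mmse}},\tag{2}$$

where the supremum runs over problems of all dimensions with $\mathrm{mmse}>0$.

### 1.2 Is there anything special about Gaussian noise?

With Gaussian noise and a quadratic data-fit term, the conditional mean itself has the form (1). Gribonval [1] proved this for denoising, and Gribonval and Machart [2] for inverse problems. The latter close by asking about other losses and noise models, naming the logistic loss, the hinge loss and Poisson noise. They also ask for a measure of the distance to optimality.

**Exact representations.** Gribonval and Nikolova [3] studied when the conditional mean solves a penalized *least squares* problem. For scalar additive noise, log-concavity is necessary and sufficient. In several dimensions, an exponential family structure is essentially required. They leave other data-fit terms open, and the failure of an exact representation does not tell us how much risk is lost. For independent log-concave signal entries and Gaussian random designs, Advani and Ganguli [4] argue heuristically that nothing is lost asymptotically under a log-concave likelihood, provided both the loss and the penalty are tuned.

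**Lower bounds.** Under Gaussian noise, gaps are known when the penalty must be convex [5, 6] or must serve at two noise levels [7]. Here the penalty is unrestricted, so any gap is due to the form (1) itself.

### 1.3 Main contributions

Call $d$ *matched* if $d(y,u)=-\lambda\log W(y|u)+d_1(y)+d_2(u)$ with $\lambda>0$. All matched terms yield the same estimators. Call $W$ *canonical* if $\log W(y|u)=u\,s(y)+k_1(y)+k_2(u)$ for some functions $s,k_1,k_2$.

*Theorem* (Preview of the main result). Under the assumptions above, $\Gamma(W,d)=\infty$ if $d$ is not matched. If $d$ is matched, then $\Gamma(W,d)=1$ when $W$ is canonical, and $\Gamma(W,d)=2$ otherwise.

The upper bounds follow from known constructions, and our contribution is the lower bounds. These come from priors under which the signal is almost always absent. To avoid false alarms, an estimator of the form (1) must then satisfy the same Markov inequality as a posterior sample. In suitable non-canonical problems, this inequality prevents it from averaging.

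For additive noise we go further. We allow a convex loss tuned to the prior, and under a tail condition we take $A=\mathbf I$.

### 1.4 Outline of the paper

Section 2 assembles the main theorem step by step. Section 3 applies it to familiar models and proves the two refinements. Section 4 describes what remains open.

## 2 Steps towards the three values

### 2.1 Existing constructions for the upper bounds

The first part of the next statement is the convex duality argument behind [1, 2, 3]. The second uses sampling by random perturbation [8], in the Poisson form of [9].

**Proposition 1.** *Let $d$ be matched, and consider any problem $(A,P)$.*

1. *If $W$ is canonical, the conditional mean is $d$-regularized.*
2. *For every $W$, some $d$-regularized estimator has risk at most $2\,\mathrm{mmse}$.*

*Proof.* We may take $d=-\log W$. We discard the null set of observations for which the evidence or the posterior first moment is infinite.

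In the canonical case, put $\eta(y)=A^\top(s(y_i))_i$, $k(z)=\sum_ik_2((Az)_i)$ and $G(\eta)=\log\int e^{\langle\eta,z\rangle+k(z)}P(dz)$. By Jensen's inequality, the conditional mean $m(y)$ is a subgradient of $G$ at $\eta(y)$. Set $\phi=G^*+k$ on the range of $m$, and $\phi=+\infty$ elsewhere. Up to a function of $y$, the objective (1) at $m(y')$ equals

$$G(\eta(y))-G(\eta(y'))-\langle\eta(y)-\eta(y'),m(y')\rangle .$$

This is the Kullback–Leibler divergence of the posterior at $y'$ from that at $y$. It vanishes at $y'=y$ and is positive when $m(y')\ne m(y)$.

In general, draw independent $Z_j\sim P$ and, independently, the arrival times $t_j$ of a unit Poisson process. Set $\phi(z)=\min\{\log t_j:Z_j=z\}$, with $\min\emptyset=+\infty$. The points $(t_j/W(y|AZ_j),Z_j)$ form a Poisson process of intensity $dt\otimes W(y|Az)P(dz)$. Thus (1) almost surely has a unique solution, whose law is the posterior. The risk averaged over $\phi$ is $2\,\mathrm{mmse}$, and Fubini's theorem provides a deterministic $\phi$. ∎

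### 2.2 A signal that is almost always absent

Fix a *base problem*, given by an invertible $A_0\in\mathbb R^{r\times r}$ and a finitely supported prior $\pi$. Denote its observation by $X$, its evidence by $p$, its conditional mean by $m$, and its minimum risk by $e_0$.

Enumerate $I\cap\mathbb Q$ as $q_1,q_2,\dots$. A *block* consists of the $r$ base coordinates and $M^2$ *calibration coordinates*. Problem $\mathcal P_N$ has $N$ blocks and the matrix

$$A=\mathbf I_N\otimes\operatorname{diag}(A_0,\mathbf I_{M^2}).$$

With probability $1-\omega_N$, the whole signal is zero. With probability $\omega_N$, it is *active*. In that case the base parts are independent with law $\pi$, and in every block the calibration coordinates take each of the values $q_1,\dots,q_M$ exactly $M$ times, in a fixed order.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the observations in these two cases, and let $\ell_N=\log(d\mathbb P_1/d\mathbb P_0)$. Under $\mathbb P_1$, this is a sum of $N$ i.i.d. terms with finite mean $K_M$. The sequence $K_M$ is nondecreasing and eventually positive. Let $\beta_M\ge1$ bound the squared norm of an active block.

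By the law of large numbers, we can let $M=M_N\to\infty$ so slowly that $\delta_N=N/M_N$ satisfies

$$\frac{\delta_N}{\log N}\to\infty,\qquad \beta_M\Big(\mathbb P_1(|\ell_N-NK_M|>\delta_N)+e^{-\delta_N}\Big)\to0.\tag{3}$$

We set $\omega_N=\exp(-NK_M+2\delta_N)$, which tends to zero.

Consider the estimator that returns the conditional mean under $\mathbb P_1$ if $\ell_N\ge NK_M-\delta_N$, and zero otherwise. Its false alarm probability is at most $e^{-NK_M+\delta_N}=\omega_Ne^{-\delta_N}$. By (3),

$$\mathrm{mmse}(\mathcal P_N)\le\omega_NN(e_0+o(1)).\tag{4}$$

Now let $\psi_N$ be $d_N$-regularized, and suppose that

$$R(\psi_N)\le C\omega_NN\tag{5}$$

along some sequence of values of $N$. All limits below are taken along this sequence. Let $E_N$ be the set of observations at which (1) holds and $\|A\psi_N(y)\|_\infty\le1/N$. For large $N$, Markov's inequality gives

$$\mathbb P_0(E_N^c)=O(N^3\omega_N)\le e^{-NK_M+3\delta_N}.\tag{6}$$

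To eliminate the penalty, we use the cross-difference

$$\Delta_d(x,x';u)=\sum_i\big[d(x_i,u_i)-d(x_i',u_i)-d(x_i,0)+d(x'_i,0)\big].$$

We write $L=\Delta_{-\log W}$, which is not identically zero. A data-fit term is matched exactly when $\Delta_d=\lambda L$ with $\lambda>0$.

The next lemma combines the change of measure from the Chernoff–Stein lemma [10] with the two-point monotonicity familiar from optimal transport [11].

**Lemma 1** (Exchange). *Assume (5). In every block select the same coordinates: all or none of the base coordinates, and calibration coordinates with a fixed list of values, whose positions may depend on $N$. Let $X_j$ and $U_j$ be the corresponding entries of $Y$ and $A\psi_N(Y)$ in block $j$. Let $\bar p$ be the law of $X_j$ under $\mathbb P_1$, and $\bar\ell$ its log-likelihood ratio against $\mathbb P_0$.*

*Take nonempty open sets $S,S'$, a Borel set $B$, and a neighbourhood $O$ of zero disjoint from $B$. Suppose that, for all large $N$,*

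$$\Delta_{d_N}(x,x';u)\ge\Delta_{d_N}(x,x';u')\qquad(x\in S,\ x'\in S',\ u\in B,\ u'\in O).\tag{7}$$

*Then, for a uniformly random block $j$,*

$$\limsup\mathbb P_1(X_j\in S,\,U_j\in B)\le\gamma\,\bar p(S),\qquad\gamma=\exp\Big(\sup_{S'}\bar\ell-\inf_S\bar\ell\Big).$$

*Proof.* Assume $\gamma<\infty$ and fix $\gamma'>\gamma$. Put $k=\lceil\sqrt{N\delta_N}\rceil$, so that $\delta_N\ll k\ll N$. Let $J(y)=\{j:X_j\in S,\ U_j\in B\}$. Let $G_N$ be the set of $y$ at which (1) holds and

$$|\ell_N-NK_M|\le\delta_N,\qquad\#\{j:X_j\in S'\}\le N\bar p(S')+N^{2/3},\qquad|J(y)|\ge n_1,$$

where $n_1=\lceil\gamma'\bar p(S)N\rceil$. All these conditions except the last have probability tending to one. It therefore suffices to prove that $\mathbb P_1(G_N)\to0$.

Take $y\in G_N$ and $J\subset J(y)$ of size $k$. Form $y'$ by replacing each $x_j$, $j\in J$, with a point $x'_j\in S'$.

We claim that $y'\notin E_N$. Otherwise $U_j(y')\in O$ for every $j$, so $\psi_N(y')\neq\psi_N(y)$. Adding the strict optimality inequalities at $y$ and at $y'$ cancels the penalty and gives

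$$\sum_{j\in J}\Delta_{d_N}(x_j,x_j';U_j(y))<\sum_{j\in J}\Delta_{d_N}(x_j,x_j';U_j(y')),$$

which contradicts (7).

Hence, with $n_2=\lfloor N\bar p(S')+N^{2/3}+k\rfloor$, the point $y'$ belongs to

$$F_N=E_N^c\cap\{\ell_N\le NK_M+\delta_N+k\log\gamma\}\cap\{\#\{j:X_j\in S'\}\le n_2\}.$$

By (6), $\mathbb P_1(F_N)\le\gamma^ke^{4\delta_N}$.

Now fix $J$, draw $y$ from $\mathbb P_1$, and draw the replacements independently from $\bar p(\cdot|S')$. Then $y'$ is independent of $(x_j)_{j\in J}$, so

$$\mathbb P_1(G_N,\ J\subset J(y))\le\Big(\frac{\bar p(S)}{\bar p(S')}\Big)^k\,\mathbb P_1(F_N,\ X_j\in S'\text{ for all }j\in J).$$

Summing over all $J$ of size $k$ yields

$$\binom{n_1}{k}\mathbb P_1(G_N)\le\Big(\frac{\bar p(S)}{\bar p(S')}\Big)^k\binom{n_2}{k}\gamma^ke^{4\delta_N}.$$

Since $\binom{n_2}{k}/\binom{n_1}{k}\le(n_2/(n_1-k))^k$, we obtain $\mathbb P_1(G_N)\le(\gamma/\gamma'+o(1))^ke^{4\delta_N}\to0$. ∎

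### 2.3 What a competitive estimator must do

We first explain the role of the calibration coordinates. Fix $\alpha\in(I\cap\mathbb Q)^s$. For large $N$, every block contains $\lfloor M/s\rfloor$ disjoint groups of calibration coordinates with values $\alpha$. Choose a block and a group uniformly at random, and let $X^c,U^c$ be the observations and estimates on that group.

By (5), $\mathbb E_1\|U^c-\alpha\|^2\le C/\lfloor M/s\rfloor\to0$. Also, the fraction of the groups of a block whose observations fall in an open set $S_c$ converges in $L^1$ to $W(S_c|\alpha)$. So, for any neighbourhood $B_c$ of $\alpha$ and any event $\mathcal E_N$ determined by $Y$ and the chosen block,

$$\mathbb P_1(\mathcal E_N,\ X^c\in S_c,\ U^c\in B_c)=\mathbb P_1(\mathcal E_N)\,W(S_c|\alpha)+o(1).\tag{8}$$

Lemma 1 holds for every sequence of deterministic groups, and therefore also for a random group.

**Lemma 2** (The data-fit term is forced). *If (5) holds and $d_N\to d$ locally uniformly, then $\Delta_d=\lambda L$ for some $\lambda\ge0$. If $d_N=d$ for all $N$, then $\lambda>0$.*

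*Proof.* Suppose that $\Delta_d(x,x';\alpha)>0>L(x,x';\alpha)$ for a rational vector $\alpha$. Select only calibration coordinates with values $\alpha$, so that $\bar\ell(x')-\bar\ell(x)=L(x,x';\alpha)$. Small neighbourhoods $S,S',B,O$ of $x,x',\alpha,0$ then satisfy (7), with $\gamma<1$. Lemma 1 and (8) give $\bar p(S)\le\gamma\bar p(S)$, a contradiction.

The pairs $(\Delta_d,L)(x,x';\alpha)$, over vectors of all lengths, form an additive subgroup of $\mathbb R^2$. We have just shown that it misses an open quadrant. It therefore contains no lattice of rank two, and lies in a line. Since $L\not\equiv0$, this gives $\Delta_d=\lambda L$ with $\lambda\ge0$, first at rational points and then everywhere by continuity.

If $d_N=d$ and $\lambda=0$, then (7) holds with equality. Any triple with $L(x,x';\alpha)<0$ now gives the same contradiction. ∎

For a matched data-fit term, the restriction falls on the estimates themselves.

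**Definition 1.** *A random vector $U\in\mathbb R^r$, coupled with $X\sim p$, is* compatible *if, for almost every $x$, every $x'$ and every nonempty Borel set $B\subset I^r$,*

$$\mathbb P(U\in B\mid X=x)\,\inf_{u\in B}\frac{W(x'|u)}{W(x|u)}\le\frac{p(x')}{p(x)}.\tag{9}$$

*The* gap *of the base problem is the infimum of $\mathbb E\|A_0^{-1}U-m(X)\|^2$ over compatible $U$.*

When $A_0^{-1}U$ is a posterior sample, (9) is Markov's inequality.

**Proposition 2.** *If (5) holds and $d_N$ converges locally uniformly to a matched term, then*

$$\liminf\frac{R(\psi_N)}{\omega_NN}\ge e_0+\mathrm{gap}.$$

*Proof.* Let $(X^N,U^N)$ be the base parts of $Y$ and $A\psi_N(Y)$ in a uniformly random block, under $\mathbb P_1$. Since active blocks are independent,

$$\frac{R(\psi_N)}{\omega_NN}\ge e_0+\mathbb E\|A_0^{-1}U^N-m(X^N)\|^2 .$$

These pairs are tight. Along a subsequence realizing the lower limit, they converge in law to some $(X,U)$. The function $m$ is continuous, so by lower semicontinuity it suffices to show that $U$ is compatible.

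Write $\ell=\log(p/W(\cdot|0))$. Take nonempty relatively compact open sets $S,S'\subset\mathcal Y^r$ and $B\subset I^r$, and a number $\tau$ such that $L\ge\tau$ on $S\times S'\times B$.

The values of $L$ at rational vectors $\alpha$ form a subgroup of $\mathbb R$. It is dense, because $L$ is continuous, vanishes at $u=0$ and is not identically zero. We can thus choose $y,y',\alpha$ with $L(y,y';\alpha)=-\tau+\zeta$, where $\zeta>0$ is arbitrarily small.

Let $S_c,S_c',B_c$ be small neighbourhoods of $y,y',\alpha$, and let $S_1\subset S$ be open and nonempty. On the sets $S_1\times S_c$, $S'\times S'_c$ and $B\times B_c$, the joint cross-difference $L$ is at least $\zeta/2$. Hence (7) holds for a small enough $O$. Apply Lemma 1 and (8), cancel $W(S_c|\alpha)$, and use the portmanteau theorem. This gives

$$\mathbb P(X\in S_1,\,U\in B)\le p(S_1)\exp\Big(\sup_{S'}\ell-\inf_S\ell-\tau+2\zeta\Big).$$

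Let $\zeta\to0$. By outer regularity, the inequality extends to all Borel sets $S_1\subset S$. So, for almost every $x\in S$,

$$\mathbb P(U\in B\mid X=x)\le\exp\Big(\sup_{S'}\ell-\inf_S\ell-\tau\Big).$$

A single null set suffices for all $S,S'$ in a countable base, all finite unions $B$ of rational boxes, and all rational $\tau$. Take $x$ outside it, any $x'$, a compact set $\mathcal K\subset I^r$, and a rational $\tau<\min_{\mathcal K}L(x,x';\cdot)$. Shrinking $S,S',B$ around $x,x',\mathcal K$ gives $\mathbb P(U\in\mathcal K|X=x)\le e^{\ell(x')-\ell(x)-\tau}$. Letting $\tau$ increase proves (9) for compact sets, and inner regularity gives the general case. ∎

### 2.4 A two-point problem in which averaging is impossible

It remains to find a base problem whose gap is almost $e_0$. Let $A_0Z$ be uniform on two points $a\pm b$. Write $w_\pm(x)$ for their posterior probabilities, and put $\mu=w_+-w_-$ and $v=1-\mu^2$.

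**Lemma 3.** *Suppose that $W$ is not canonical, and let $\varepsilon>0$. There exist $r$, a constant $\Lambda>0$, and vectors $a,b\in\mathbb R^r$ with $b\ne0$ and $a\pm b\in I^r$, such that the following holds. Every compatible $U$, written as $U=a+\Theta b+U^\perp$ with $U^\perp\perp b$, satisfies*

$$\mathbb E\big[(\Theta-\mu(X))^2+\Lambda\|U^\perp\|^2\big]\ge(1-\varepsilon)\,\mathbb Ev(X).\tag{10}$$

*Proof.* As $W$ is not canonical, there are $y_0,y_1$ for which $g(u)=\log(W(y_1|u)/W(y_0|u))$ is not affine. Fix $\zeta\in(0,1/2)$ and put $H=1+\zeta^{-1/2}$. A *profile* is a finite sum

$$F(\theta)=\sum_i\pm g(a_i+b_i\theta),\qquad|\theta|\le H,$$

with $b_i\ne0$ and $a_i\pm Hb_i\in I$. Terms may be repeated.

*Step 1: profiles that isolate $\pm1$.* There is a point on no neighbourhood of which $g$ is affine. Near it we can find $u$ and $h>0$ such that $u\pm Hh\in I$ and $E(h)\neq0$, where

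$$E(t)=g(u+t)+g(u-t)-2g(u).$$

For every $\theta_0\in[-H,H]\setminus\{\pm1\}$, some $t\in(0,h]$ satisfies $E(t\theta_0)\ne E(t)$. For $\theta_0=0$, take $t=h$. For other $\theta_0$, failure would give $E(h)=E(hc^j)\to0$ as $j\to\infty$, with $c=\min(|\theta_0|,|\theta_0|^{-1})$. Consequently one of the two profiles $\pm[g(u+t\theta)+g(u-t\theta)]$ satisfies

$$F(\theta_0)>F(1)=F(-1).$$

Since $g$ is not locally constant everywhere, there is also a profile with $F(1)\ne F(-1)$. Integer multiples of it give profiles $F_\pm$ with $F_\pm(\mp1)\le F_\pm(\pm1)+\log\zeta$. Choose open intervals $C_\pm$ centred at $\pm1$, of radius at most $\zeta$, on which $F_\pm\ge F_\pm(\pm1)-\zeta$.

By compactness, the rest of $[-H,H]$ is covered by compact sets $C_1,\dots,C_J$, with even profiles $F_j$ such that $F_j>F_j(1)$ on $C_j$. After taking multiples, we have $F_j\ge F_j(1)+\log(J/\zeta)$ on $C_j$.

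*Step 2: the design.* Collect the pairs $(a_i,\pm b_i)$ that occur in these finitely many profiles. Define $a$ and $b$ by repeating each pair in $k$ coordinates.

Let $O_0,O_1$ be small disjoint neighbourhoods of $y_0,y_1$, and let $t_0$ be the largest number of terms in our profiles. Call $x$ *rich* if, for every pair, at least $t_0$ of its coordinates lie in $O_0$ and at least $t_0$ lie in $O_1$.

Given a rich $x$ and one of our profiles $F$, build $x'$ using a different coordinate, of the appropriate pair, for each term. For a term with sign $+$, replace a value in $O_0$ by $y_1$. For a term with sign $-$, replace a value in $O_1$ by $y_0$. By continuity, we can choose $O_0,O_1$ and $\varrho>0$, independently of $k$, so that

$$u\in I^r\quad\text{and}\quad\Big|\log\frac{W(x'|u)}{W(x|u)}-F(\theta)\Big|\le\zeta$$

whenever $|\theta|\le H$ and $\|u-a-\theta b\|\le\varrho$. In particular, $p(x')/p(x)\le e^\zeta\sum_\pm w_\pm(x)e^{F(\pm1)}$.

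*Step 3: the conditional law of $\Theta$.* Let $\mathcal N=\{|\Theta|\le H,\ \|U^\perp\|\le\varrho\}$. For almost every rich $x$, compatibility gives

$$\mathbb P(\mathcal N,\Theta\in C_j\mid x)\le e^{2\zeta}\zeta/J,\qquad\mathbb P(\mathcal N,\Theta\in C_\pm\mid x)\le e^{3\zeta}(w_\pm+\zeta).$$

Set $\Lambda=1/(\zeta\varrho^2)$, and let $q(x)$ be the conditional expectation of the bracket in (10). If $q(x)\le1$, then $\mathbb P(\mathcal N^c|x)\le\zeta$ by Markov's inequality. Since probabilities sum to one, it follows that $\mathbb P(\Theta\in C_\pm|x)\ge w_\pm-O(\zeta)$. As $\sum_\pm w_\pm(\pm1-\mu)^2=v$, we get

$$q(x)\ge v(x)-c_0\zeta$$

for an absolute constant $c_0$. This also holds if $q(x)>1$. Using $q\ge0$ and $\min(v,c_0\zeta)\le(c_0\zeta)^{1/4}v^{3/4}$, we conclude that

$$\mathbb Eq\ge\mathbb Ev-(c_0\zeta)^{1/4}\,\mathbb Ev^{3/4}-\mathbb E[v;\,X\text{ not rich}].\tag{11}$$

*Step 4: averaging.* Put $W_\pm=W(\cdot|a\pm b)$ and $\xi=\log(W_+/W_-)$. Let $Q$ be the product probability measure with density $\sqrt{W_+W_-}/\kappa$, where $\kappa$ is the normalizing constant. Then

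$$v=\cosh^{-2}(\xi/2),\qquad p=\sqrt{W_+W_-}\,\cosh(\xi/2).$$

The design is symmetric under $b_i\mapsto-b_i$. So under $Q$ we can write $\xi=\xi'-\xi''$, with $\xi',\xi''$ independent and identically distributed.

Let $\sigma=\sum_iQ(\lfloor\xi'\rfloor=i)^2$. By Cauchy–Schwarz, $Q(\lfloor\xi'\rfloor-\lfloor\xi''\rfloor=j)\le\sigma$ for every integer $j$, with equality at $j=0$. On that event $|\xi-j|<1$. Therefore

$$\mathbb Ev\ge\frac{\kappa\sigma}{\cosh(1/2)},\qquad\mathbb Ev^{3/4}=\kappa\,\mathbb E_Q\cosh^{-1/2}(\xi/2)\le c_1\kappa\sigma$$

for an absolute constant $c_1$.

The inequality $\sqrt{st}\,|\log(s/t)|\le|s-t|$ gives $\mathbb E_Q|\xi'|=O(k)$. Thus half the mass of $\lfloor\xi'\rfloor$ lies on $O(k)$ integers, and $1/\sigma=O(k)$. Finally, $\mathbb E[v;X\text{ not rich}]\le\kappa\,Q(\text{not rich})$, and the last probability decays exponentially in $k$.

Inequality (11) now reads $\mathbb Eq\ge(1-O(\zeta^{1/4})-o(1))\,\mathbb Ev$ as $k\to\infty$. Choose $\zeta$ small, and then $k$ large. ∎

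### 2.5 The general inverse problem

**Theorem 1** (Main result). *Under the assumptions of Section 1, the following hold for every continuous data-fit term $d$.*

1. *If $d$ is matched and $W$ is canonical, then $\Gamma(W,d)=1$.*
2. *If $d$ is matched and $W$ is not canonical, then $\Gamma(W,d)=2$. The supremum can be restricted to finitely supported priors and symmetric positive definite matrices.*
3. *If $d$ is not matched, then $\Gamma(W,d)=\infty$, even for two-point priors and $A=\mathbf I$.*

*Proof.* The upper bounds are Proposition 1.

For the second case, take $a,b,\Lambda$ from Lemma 3, and let $\Pi$ be the orthogonal projection onto $\mathbb Rb$. Set

$$A_0=\Pi+\eta(\mathbf I-\Pi),\qquad\eta=(\Lambda\|b\|^2)^{-1/2},$$

and let $\pi$ be uniform on $A_0^{-1}(a\pm b)$. Then $e_0=\|b\|^2\,\mathbb Ev>0$, and

$$\|A_0^{-1}U-m(X)\|^2=\|b\|^2\big[(\Theta-\mu(X))^2+\Lambda\|U^\perp\|^2\big].$$

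So $\mathrm{gap}\ge(1-\varepsilon)e_0$. By (4), any sequence of estimators with bounded ratio $R(\psi_N)/\mathrm{mmse}(\mathcal P_N)$ satisfies (5). By Proposition 2, the lower limit of that ratio is at least $2-\varepsilon$.

For the third case, take $r=1$, $A_0=1$ and $\pi=\delta_0$. By Lemma 2, no sequence of $d$-regularized estimators satisfies (5). By (4), the best ratio tends to infinity. ∎

*Remark 1.* Uniqueness in (1) excludes the choice $d=\phi=0$, for which every estimator is a minimizer. Our lower bounds use it only when (7) can hold with equality. Unless $d(y,u)=d_1(y)+d_2(u)$, those of Theorem 1 therefore apply to every measurable selection of minimizers.

*Remark 2.* The priors can be made non-degenerate, as [2] requires. Moving a mass $t$ onto a finite set that spans the space affinely multiplies each risk by at least $1-t$, and increases $\mathrm{mmse}$ by at most $O(t)$.

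## 3 Consequences for noise models and losses

### 3.1 Immediate consequences

Theorem 1 covers the examples raised in [2], along with other common models.

| Observation model | Data-fit term | $\Gamma$ |
|---|---|---|
| Gaussian, logistic, or Poisson with mean $e^u$ | negative log-likelihood | 1 |
| Non-Gaussian additive noise | negative log-likelihood | 2 |
| Probit, or Poisson with mean $1+u$ | negative log-likelihood | 2 |
| Non-Gaussian additive noise, or Poisson with mean $1+u$ | least squares | ∞ |
| Logistic | hinge loss | ∞ |

For the additive rows, note that a canonical model has second differences of $\log f$ that do not depend on position. This forces $\log f$ to be quadratic. The price therefore jumps from 1 to 2 under arbitrarily small non-Gaussian perturbations of a Gaussian density.

The infinite entries reflect the classical loss of error exponent suffered by mismatched likelihood ratio tests; see [12]. The factor 2 occurs even though the likelihood is correct.

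### 3.2 Plain denoising

The matrices in Theorem 1 may be ill-conditioned. For the usual additive noise laws, the identity suffices.

**Theorem 2** (Denoising). *Let $f$ be a non-Gaussian noise density satisfying the assumptions of Section 1 and one of the following conditions.*

- *(a) For some $\kappa\in[0,\infty)$, $f(y+h)/f(y)\to e^{-\kappa h}$ as $y\to+\infty$, locally uniformly in $h$; or the same holds for $y\mapsto f(-y)$.*
- *(b) $-\log f$ differs by a bounded function from a convex function $V$ with $V(y)/|y|\to\infty$ as $|y|\to\infty$.*

*Then, for matched $d$, the supremum (2) restricted to $A=\mathbf I$ and finitely supported priors equals 2.*

Every positive log-concave density satisfies (a) or (b). Student and stretched exponential densities satisfy (a), and finite Gaussian mixtures satisfy (b).

*Proof.* As in Theorem 1, it suffices to find base problems with $A_0=\mathbf I$ and $\mathrm{gap}\ge(1-O(\varepsilon))e_0$ for small $\varepsilon$.

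*Case (a).* By symmetry, consider the right tail, and put $g(s)=f(s)e^{\kappa s}$. Choose a compact interval $S$ with $\int_Sf\ge1-\varepsilon$, and $c>0$ with $cg<\varepsilon$ on $S$. Since $\liminf_{s\to-\infty}g(s)=0$, there is $s_0$ with $g(s_0)<\varepsilon\min_Sg$.

Take the scalar prior $(1-t)\delta_0+t\delta_a$, where $t/(1-t)=cf(a)$, and let $a\to\infty$. At $x=a+s$, the posterior odds of the atom $a$ converge to $cg(s)$, locally uniformly in $s$. Write $w(x)$ for the posterior probability of that atom.

Set $x'=a+s_0$. Uniformly over $s\in S$ and $|u|\le(1-\varepsilon)a$, the ratio $f(x'-u)/f(x-u)$ tends to $e^{-\kappa(s_0-s)}$. So (9) gives

$$\mathbb P\big(|U|\le(1-\varepsilon)a\mid x\big)\le\frac{1+cg(s_0)}{1+cg(s)}+o(1).$$

For large $a$ and almost every $x\in a+S$, it follows that $w(x)\le\varepsilon$ and

$$\mathbb P\big(|U|>(1-\varepsilon)a\mid x\big)\ge(1-\varepsilon)w(x).$$

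On this event $|U-m(x)|\ge(1-2\varepsilon)a$, because $m(x)=w(x)a$. Moreover $\int_{a+S}wp\ge(1-\varepsilon)t$ and $e_0\le ta^2$. Hence

$$\mathrm{gap}\ge(1-\varepsilon)^2(1-2\varepsilon)^2e_0 .$$

*Case (b).* Take the uniform prior on the points $a\pm b$ of Lemma 3. We show that every compatible $U$ lies on the segment joining them. Then $U^\perp=0$, and (10) finishes the proof.

Let $e$ be a vector with nonzero coordinates, and let $u^0$ satisfy $\langle e,u^0-(a\pm b)\rangle>0$ for both signs. Consider the open box

$$B=\prod_i\big(u_i^0+\operatorname{sign}(e_i)\,(0,1)\big).$$

For $t>0$, choose $s_i$ with $te_i\in\partial V(s_i)$, and set $x'=u^0+s$. As $t\to\infty$, $s_i$ tends to infinity in the direction of $e_i$. For large $t$ we thus have $V(x_i'-u_i)\le V(s_i)$ for all $u\in B$. On the other hand, convexity gives

$$\sum_iV\big(x_i'-(a_i\pm b_i)\big)\ge\sum_iV(s_i)+t\,\langle e,u^0-(a\pm b)\rangle .$$

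Therefore $p(x')/\inf_{u\in B}W(x'|u)\to0$, and (9) forces $\mathbb P(U\in B)=0$. By the separation theorem, such boxes cover the complement of the segment, and countably many of them suffice. ∎

### 3.3 Tuning the loss to the prior

So far, $d$ was fixed before the problem was chosen. In optimal M-estimation [4], the loss depends on the prior as well. For convex losses on the residuals, this freedom does not remove the factor 2.

**Theorem 3** (One problem for all convex losses). *Let $f$ be a non-Gaussian noise density satisfying the assumptions of Section 1, and let $\varepsilon>0$. There exist an invertible matrix $A$ and a finitely supported prior with the following property. For every convex $\rho:\mathbb R\to\mathbb R$, every estimator of the form (1) with $d(y,u)=\rho(y-u)$ has*

$$R(\psi)\ge(2-\varepsilon)\,\mathrm{mmse}.$$

*Under condition (a) or (b) of Theorem 2, one can take $A=\mathbf I$.*

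*Proof.* Use one of the base problems above, with $\mathrm{gap}\ge(1-\varepsilon/2)e_0$. Suppose the conclusion fails for every large $N$, with a loss $\rho_N$ and an estimator $\psi_N$ for $\mathcal P_N$. Then (5) holds. We show that, after normalization, a subsequence of the losses has a non-affine limit.

Let $\nu_N$ be the nonnegative measure $\rho_N''$. For scalars $u>u'$,

$$\Delta_{d_N}(y,y';u)-\Delta_{d_N}(y,y';u')=\int_y^{y'}\nu_N\big((s-u,\,s-u']\big)\,ds.\tag{12}$$

Since $f$ is integrable, $f(y-1)/f(y)$ is not constant. Fix $y_0,y_1$ with $L(y_0,y_1;1)<0$, and put $y_*=\max(|y_0|,|y_1|)+3$ and $J_0=[-y_*,y_*]$. Given $s_0\in\mathbb R$, choose $h\in(0,1/8)$ so small that

$$L(y_0,y_1;1)+L(s_0,s_0+h;1)<0.$$

Select two calibration coordinates of value 1. Let $S,S'$ be neighbourhoods of $(y_0,s_0)$ and $(y_1,s_0+h)$, of radius below $h/4$ and small enough that $\gamma<1$. Let $B=(7/8,9/8)^2$ and $O=(-1/8,1/8)^2$. By (12), the left side of (7) exceeds its right side by at least

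$$\frac h2\,\nu_N\big([s_0-\tfrac34,\,s_0-\tfrac18]\big)-2y_*\,\nu_N(J_0).$$

If this were nonnegative for infinitely many $N$, Lemma 1 and (8) would give $1\le\gamma$. So it is eventually negative. It follows that $\nu_N(J_0)>0$ for large $N$. Since $s_0$ is arbitrary, the measures $\nu_N/\nu_N(J_0)$ are also bounded on every compact interval.

Rescale the objective so that $\nu_N(J_0)=1$, and subtract from $\rho_N$ a supporting line at zero. Adjusting the penalty accordingly leaves $\psi_N$ unchanged. The losses are now uniformly Lipschitz on compact sets, so a subsequence converges locally uniformly to a convex function $\rho$. This limit is not affine, since otherwise $\nu_N(J_0)\to0$.

The cross-difference of $\rho(y-u)$ is therefore not identically zero, and Lemma 2 shows that this data-fit term is matched. Proposition 2 and (4) then give a limiting ratio of at least $2-\varepsilon/2$, a contradiction. ∎

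## 4 Prospects

Within the models considered here, the equivalence found in [2] extends to canonical exponential families and no further. Elsewhere, the best penalized likelihood estimator has the same worst-case ratio as a single draw from the posterior.

Our priors are designed for the worst case, and we have not bounded the dimension needed to approach the factor 2. It would be useful to know the price in a fixed dimension, or for restricted families such as log-concave priors.

Theorem 2 concerns additive noise with a tail condition. We do not know whether that condition can be dropped. We have also not determined the price of Poisson denoising with $A=\mathbf I$, a case singled out in [3]. Proposition 2 reduces a lower bound in either case to finding a base problem with a large gap.

Finally, our data-fit terms are sums of one function over the observations. Terms that couple the observations are not covered, and it remains open how simple such a term can be while beating the factor 2.
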